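# Dynamic Covariance Models with a Rough Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a large covariance matrix changes with an index variable, the mean usually changes too. Chen and Leng (2016) gave a spectral norm rate, uniform in the index, for sparse dynamic covariance matrices when the mean and the covariance are both twice differentiable. We determine the minimax rate for this loss, including its logarithmic factors, when the covariance has any Hölder smoothness $\beta>0$ and the mean has any Hölder smoothness $0<\alpha\le1$. The result holds for Gaussian errors and for linear transforms of independent sub-Gaussian variables. Its second term, the price of the unknown mean, is in general polynomially smaller than what the best entrywise error bound gives. For $\beta=2$, rows in an $\ell_q$ ball and polynomially growing dimension, the unknown mean costs nothing exactly when $\alpha\ge1/(5+2q)$, whereas the boundary for a scalar variance function is $1/5$. A bound on the spectrum lowers the boundary further. We also give a thresholding estimator that improves the rate of Chen and Leng under fourth moments alone.

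Key Words: *Difference-based estimation; Dynamic covariance; High dimensionality; Minimax rate; Paving; Rough mean; Sparsity; Uniform consistency.*

## 1 Introduction

A sparse covariance matrix can be estimated well even when the number of variables $p$ exceeds the sample size $n$. For a static matrix, thresholding the sample covariance is consistent in the spectral norm (Bickel and Levina, 2008; Rothman et al., 2009) and rate optimal (Cai and Zhou, 2012). With a robust pilot estimate, four moments are enough (Avella-Medina et al., 2018).

Chen and Leng (2016) let the mean $m(u)$ and the covariance $\Sigma(u)$ depend on a random index. They assumed that the rows of $\Sigma(u)$ lie in an $\ell_q$ ball of size $c_0$, that the coordinates are sub-Gaussian, and that $m$, $\Sigma$ and the design density have two derivatives. At its best bandwidth, their Theorem 1 gives
$$\sup_u\|\hat\Sigma(u)-\Sigma(u)\|=O_p\{c_0(\log p/n^{4/5})^{(1-q)/2}\}.\tag{1}$$
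Related work treats locally stationary series (Chen et al., 2013), several index variables (Chen et al., 2019; Yu et al., 2025) and factor structure (Wang et al., 2021). For time-varying nonparanormal models, Lu et al. (2018) obtained the sharper entrywise rate $(\log p/n)^{2/5}$, with lower bounds for the inverse correlation matrix. Liu et al. (2026) used differences to remove a shifting mean when estimating a large long-run covariance matrix. To our knowledge, the cost of not knowing the mean of a sparse dynamic model has not been determined.

For a scalar response this cost is known. Wang et al. (2008) found it for a fixed design. For a random design, Shen et al. (2020) showed that a $\beta$-Hölder variance function with an $\alpha$-Hölder mean has minimax rate
$$\max\{n^{-\beta/(2\beta+1)},\,n^{-2/\rho}\},\qquad \rho=2+\frac1\beta+\frac1{2\alpha}.$$
Aronow and Lopatto (2026) and Dobriban et al. (2026) give recent results on a constant scalar variance with several covariates. The usual passage from entries to matrices would suggest that a rough mean adds $c_0(\log p/n^2)^{(1-q)/\rho}$ to the spectral norm risk.

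The purpose of this paper is to show that this guess is too large, and to find the correct rate. If $\|\Sigma(u)\|\le\Lambda$, the minimax rate is
$$\psi_n=c_0\max\Big\{\Big(\frac{\log p}{n}\Big)^{\beta/(2\beta+1)},\ \Big(\frac{\Lambda\log p}{c_0\,n^2}\Big)^{1/(\rho-q)}\Big\}^{1-q}.\tag{2}$$
The class of Chen and Leng is the case $\Lambda=c_0$. The first term of (2) improves (1) by a power of $\log p$, as one would expect from Lu et al. (2018). Our main contribution is the second term, for which we prove matching upper and lower bounds. The gain arises because the bias caused by the mean is an average of bounded rank-one matrices. Such a bias can be detected by pooling entries even when it is invisible in each one.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 The Model and Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)\in\mathbb R^p\times[0,1]$, where $p\ge n\ge3$. Write $m(u)=E(Y\mid U=u)$ and $\Sigma(u)=(\sigma_{jk}(u))=\mathrm{Cov}(Y\mid U=u)$.

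For a matrix $A$, let $\|A\|$ be the spectral norm, $|A|_\infty$ the largest absolute entry and $|A|_0$ the number of nonzero entries. Put $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $[p]=\{1,\dots,p\}$. The principal submatrix on $S\subset[p]$ is $A_{SS}$. For $E\subset[p]^2$, the matrix $A_E$ keeps the entries in $E$ and sets the others to zero. A matrix, or a set of positions, is *$d$-sparse* if it has at most $d$ nonzero entries in every row and column. A $d$-sparse matrix satisfies $\|A\|\le d|A|_\infty$.

For $0\le q<1$ and $1\le\Lambda\le c_0$, with $|x|^0=I(x\ne0)$, define
$$\mathcal U(q,c_0,\Lambda)=\Big\{\Sigma(\cdot):\ \sigma_{jj}(u)\le1,\ \sum_{k}|\sigma_{jk}(u)|^q\le c_0,\ \|\Sigma(u)\|\le\Lambda\ \text{ for all }j,u\Big\}.$$
The first two constraints imply $\|\Sigma(u)\|\le c_0$. Hence $\Lambda=c_0$ gives the class of Chen and Leng, rescaled so that the variances are at most one. Both $c_0$ and $\Lambda$ may grow with $n$. Put
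$$\theta_0=\Big(\frac{\log p}{n}\Big)^{\frac\beta{2\beta+1}},\quad\theta_1=\Big(\frac{\Lambda\log p}{c_0n^2}\Big)^{\frac1{\rho-q}},\quad\theta=\max(\theta_0,\theta_1),\quad d=\lceil2c_0\theta^{-q}\rceil .$$
Then $\psi_n=c_0\theta^{1-q}$ and $\theta>n^{-1/2}$.

**Local differences.** Like Shen et al. (2020), we smooth the differences of observations with very close indices. Let $R=\lceil\beta\rceil$. The $R$ *parts* of an interval are the odd-numbered pieces obtained when it is cut into $2R-1$ equal pieces.

Given $u$, a bandwidth $h\le1$ and a gap $g$, fix a window of length $h$ in $[0,1]$ that contains $u$. Place $\lfloor h/\{(2R-1)g\}\rfloor$ disjoint cells of length $g$ in each of its parts. From every cell holding at least two design points, take the pair $i<i'$ with the smallest labels. Let $\hat N$ be the least number of pairs in a part, and keep the leftmost $\hat N$ pairs of each part.

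For the $a$th pair of part $\nu$, put $D_{a\nu}=(Y_i-Y_{i'})/\sqrt2$ and $V_{a\nu}=U_i$. Let $\ell_{a1},\dots,\ell_{aR}$ be the Lagrange polynomials for the points $V_{a1},\dots,V_{aR}$. Define
$$G_a=\sum_{\nu=1}^R\ell_{a\nu}(u)D_{a\nu}D_{a\nu}^T,\qquad\hat A_{g,h}(u)=\frac1{\hat N}\sum_{a=1}^{\hat N}G_a.\tag{3}$$
Empty averages are zero. A smaller gap reduces the bias from the mean but leaves fewer pairs, about $n^2gh$ of them.

We compute estimates only at finitely many points. Cut $[0,1]$ into $\lceil1/h\rceil$ equal bins, and call the midpoints of their parts the *$h$-nodes*. The operator $\mathcal I_h$ extends values at these nodes to $[0,1]$ by Lagrange interpolation within each bin.

**Three sets of error matrices.** The error of (3) has three components. The smoothing error lies in a multiple of $\mathcal B=\{B:|B|_\infty\le1\}$. The bias from the mean lies in a multiple of
$$\mathcal K=\mathrm{conv}\{xy^T:x,y\in\{-1,1\}^p\}.$$
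This set is convex and symmetric. It is contained in $\mathcal B$, and it contains $xy^T$ for all $x,y\in[-1,1]^p$.

The sampling error is described by tests. Take a nonempty $S\subset[p]$, an integer $r\ge1$, vectors $x^1,y^1,\dots,x^r,y^r\in\{-1,1\}^S$ and $z\in\{0,\dots,r\}$. Let $F$ vanish outside $S\times S$, and for $j,k\in S$ set
$$F_{jk}=\mathrm{sign}\Big(\sum_{i=1}^rx^i_jy^i_k\Big)\,I\Big(\Big|\sum_{i=1}^rx^i_jy^i_k\Big|>z\Big).\tag{4}$$
Let $T(F)$ be the $d$-sparse matrix obtained by setting as few entries of $F$ to zero as possible, with ties broken by a fixed rule. The family $\mathcal T(S,r)$ of all such matrices has at most $(r+1)4^{r|S|}\le8^{r|S|}$ members.

We write $W\in\mathcal W(N)$ if there is a positive semidefinite $Q$, with $\max_jQ_{jj}\le1$ and $\|Q\|\le\Lambda$, such that
$$|\langle T,W\rangle|\le(1+\|Q_{SS}\|)\Big\{\sqrt{\frac{|T|_0\,r|S|}{N}}+\frac{d\,r|S|}{N}\Big\}\tag{5}$$
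for all $S$, all $r\ge\log p$ and all $T\in\mathcal T(S,r)$. The set $\mathcal W(N)$ is closed, shrinks as $N$ grows, and is stable under multiplication by numbers in $[-1,1]$.

**The multiscale estimator.** The coarsest statistic uses
$$h_*=\theta^{1/\beta},\qquad g_*=\frac{\log p}{n^2h_*\theta^2},\qquad\delta_*=g_*^{2\alpha}.$$
Since $\theta\ge\theta_0$, we have $g_*\le1/n$. Call an integer $l\ge0$ a *scale* if $2^l\theta<\delta_*$. There may be no scales. If there is one, then $n^{-1/2}<\theta<n^{-2\alpha}$, so $\alpha<1/4$ and
$$\eta=\frac{1/(2\alpha)-2}{4+1/\beta}>0 .$$
For each scale put
$$\delta_l=2^l\theta,\quad b_l=2^{-\eta l}\theta,\quad g_l=\delta_l^{1/(2\alpha)},\quad h_l=b_l^{1/\beta},\quad N_l=n^2g_lh_l .$$

Fix a constant $\kappa$. At each $h_*$-node $u$, let $\tilde\Sigma(u)$ be a symmetric matrix $A$ with $\max_j\sum_k|A_{jk}|^q\le c_0$ and
$$\begin{aligned}\hat A_{g_*,h_*}(u)-A&\in\kappa(\delta_*\mathcal K+\theta\mathcal B),\\ \hat A_{g_l,h_l}(u)-A&\in\kappa\{\delta_l\mathcal K+b_l\mathcal B+\mathcal W(N_l)\}\quad\text{for every scale }l.\end{aligned}\tag{6}$$
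The solutions form a compact set. We take the lexicographically smallest, or zero if there is none. The estimator $\hat\Sigma(u)$ is $\mathcal I_{h_*}\tilde\Sigma(u)$ with its eigenvalues clipped to $[0,\Lambda]$.

**A thresholding estimator.** Let
$$\bar\theta=\max\{\theta_0,(\log p/n^2)^{1/\rho}\},\qquad h=\bar\theta^{1/\beta},\qquad g=\log p/(n^2h\bar\theta^2).$$
At each $h$-node, split the $G_a$ into $\lceil48\log p\rceil$ blocks of equal size, discarding the remainder. Let $\check A$ be the entrywise median of the block averages, as in Avella-Medina et al. (2018). Define $\hat\Sigma_T(u)=s_\lambda(\mathcal I_h\check A(u))$ with $\lambda=\kappa\bar\theta$. Here $s_\lambda$ is any entrywise rule of Rothman et al. (2009): $|s_\lambda(x)|\le|x|$, $|s_\lambda(x)-x|\le\lambda$, and $s_\lambda(x)=0$ for $|x|\le\lambda$.

## 3 Theory

Fix $0<\alpha\le1$, $\beta>0$, $0\le q<1$, $L>0$, $0<f_0\le1$ and $M\ge3$. The positive constants $c$ and $C$ may change from line to line. They depend only on these quantities, on $\kappa$, and in the lower bound on the exponent $\epsilon$ below.

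**Regularity Conditions:**

(a) $U$ has a density that is at least $f_0$ on $[0,1]$.

(b) $|m_j(u)-m_j(v)|\le L|u-v|^\alpha$ for all $j,u,v$.

(c) The derivatives of each $\sigma_{jk}$ of orders $1,\dots,R-1$ are bounded by $L$, and $|\sigma_{jk}^{(R-1)}(u)-\sigma_{jk}^{(R-1)}(v)|\le L|u-v|^{\beta-R+1}$.

(d) Given $U=u$, the error $Y-m(u)$ is distributed as $\Gamma(u)\xi$, where $\Gamma(u)\Gamma(u)^T=\Sigma(u)$. The vector $\xi$ has independent coordinates with mean zero, variance one and $E\exp(\xi_j^2/M)\le2$.

Gaussian errors satisfy (d). Let $\mathcal P$ be the set of models satisfying (a)–(d) with $\Sigma\in\mathcal U(q,c_0,\Lambda)$.

**Theorem 1.** *[Uniform rate with a rough mean] Let $\kappa$ be a sufficiently large constant. There are $c,C>0$ such that, if $\psi_n\le c$, then for every model in $\mathcal P$,*
$$\sup_{u\in[0,1]}\|\hat\Sigma(u)-\Sigma(u)\|\le C\psi_n$$
*with probability at least $1-Cp^{-2}$. The same bound holds in expectation.*

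**Theorem 2.** *[Matching lower bound] Fix $\epsilon>0$. Suppose that $c_0\ge4$, $\psi_n\le n^{-\epsilon}$ and $n\ge C$. For every estimator $\check\Sigma$ there is a model in $\mathcal P$, with uniform design and Gaussian errors, under which*
$$P\{\|\check\Sigma(1/2)-\Sigma(1/2)\|\ge c\psi_n\}\ge1/8 .$$
*Consequently,*
$$\inf_{\check\Sigma}\ \sup_{\mathcal P}\ E\sup_{u\in[0,1]}\|\check\Sigma(u)-\Sigma(u)\|\asymp\psi_n .$$

The first term of (2) is unavoidable even when the mean is known to be zero, as the proof shows. The two theorems therefore say when the mean is free. Suppose that $p$ is polynomial in $n$ and $c_0/\Lambda=n^\gamma$. Then $\theta_1=O(\theta_0)$ if and only if
$$\frac1{2\alpha}\le(1+\gamma)\Big(2+\frac1\beta\Big)+q .$$
For $\beta=2$ this reads $\alpha\ge1/(5+5\gamma+2q)$. In the class of Chen and Leng, where $\gamma=0$, two derivatives of the mean can thus be replaced by Hölder smoothness $1/(5+2q)$, and by nothing less.

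Condition (d) restricts the joint law of the errors, while Chen and Leng restrict only the marginals. The next result needs less than either assumption, and its estimator runs in polynomial time.

**Theorem 3.** *[Thresholding under fourth moments] Assume (a)–(c), $\Sigma\in\mathcal U(q,c_0,c_0)$, and $E[\{Y_j-m_j(U)\}^4\mid U]\le M$ for all $j$. If $\kappa$ is a sufficiently large constant and $\bar\theta\le c$, then with probability at least $1-Cp^{-2}$,*
$$\sup_{u\in[0,1]}\|\hat\Sigma_T(u)-\Sigma(u)\|\le Cc_0\bar\theta^{1-q}.$$
*On the same event, for all $u$, every zero entry is estimated by zero, and every entry with $|\sigma_{jk}(u)|>2\lambda$ is estimated with the correct sign.*

**Remark 1.** For $\beta=2$ and any $\alpha\ge1/5$, Theorem 3 gives $c_0(\log p/n)^{2(1-q)/5}$. This is smaller than (1) by the factor $(\log p)^{(1-q)/10}$. For bounded $c_0$ it allows $\log p=o(n)$ in place of $\log p=o(n^{4/5})$. It needs neither exponential tails nor a smooth design density.

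**Remark 2.** Theorem 1 cannot be reached by improving the entrywise error $\bar\theta$. To see this, apply Theorem 2 to $\mathcal U(0,4,1)$, which lies in every class with $c_0\ge4$ and has rate of order $\bar\theta$. On that class, projection in $|\cdot|_\infty$ onto the $4$-sparse matrices turns an entrywise error $e$ into a spectral error of at most $16e$. So $\bar\theta$ is the optimal entrywise rate whenever it is polynomially small.

The difference between the two bounds can decide whether consistency is guaranteed. Take $\beta=2$, $\alpha=1/8$, $q=0$, $c_0=n^{1/3}$, bounded $\Lambda$ and polynomial $p$. Up to logarithms, $c_0\bar\theta=n^{1/39}$ while $\psi_n=n^{-1/39}$.

## 4 Discussion

A large sparse covariance matrix tolerates a rougher mean than any one of its entries does, and (2) measures the effect up to constants.

Several questions remain. First, (6) involves exponentially many tests, and we do not know a polynomial-time estimator that attains $\psi_n$ when $\theta\ll\bar\theta$. The least favorable models resemble those of sparse principal component analysis, so there may be a computational barrier. Second, both estimators use the parameters of the class, and we have not studied adaptation or finite-sample tuning. Third, we do not know whether marginal tail bounds can replace (d) in Theorem 1. Finally, Theorem 2 assumes that the rate is polynomially small, which lets us match only a fixed number of moments.

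## Appendix

We use the inequality $|x+y|^q\le|x|^q+|y|^q$ and, for symmetric $A$, the bound
$$\|A\|\le\max_j\sum_k|A_{jk}|\le|A|_\infty^{1-q}\max_j\sum_k|A_{jk}|^q.\tag{7}$$
In Lemmas 4 and 6, $\Sigma\in\mathcal U(q,c_0,\Lambda)$.

**Lemma 4.** *Assume (c). Let $v_1,\dots,v_R$ lie one in each part of an interval $I\subset[0,1]$ of length at most $h$, and let $\ell_\nu$ be their Lagrange polynomials. For $u\in I$ we have $|\ell_\nu(u)|\le C$, and $A=\sum_\nu\ell_\nu(u)\Sigma(v_\nu)-\Sigma(u)$ satisfies*
$$|A|_\infty\le Ch^\beta,\qquad\|A\|\le Cc_0h^{\beta(1-q)}.$$

*Proof.* The points are at least $|I|/(2R-1)$ apart, so $|\ell_\nu(u)|\le(2R-1)^{R-1}$. Interpolation reproduces the Taylor polynomial of $\sigma_{jk}$ of degree $R-1$ at $u$, and the remainder is at most $Ch^\beta$ on $I$. Finally, $\sum_k|A_{jk}|^q\le Cc_0$, so (7) applies. □

**Lemma 5.** *Assume (a). Let $g\le1/n$, $h\le1$ and $N=n^2gh\ge C_1\log p$, with $C_1$ a sufficiently large constant. Then $\hat N\ge cN$ with probability at least $1-Cp^{-4}$.*

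*Proof.* Since $h/g\ge N$, each part has at least $ch/g$ cells. Extend the design to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $n/2$. The first $n'$ points form a Poisson process with intensity at least $nf_0/2$.

The cells receive two or more of these points independently, each with probability at least $c(ng)^2$. By Chernoff's bound, each part has at least $cN$ such cells, except with probability $Re^{-cN}$. Also $P(n'>n)\le e^{-n/6}\le e^{-N/6}$, and adding points cannot reduce the counts. □

**Lemma 6.** *Assume (a)–(d), the conditions of Lemma 5, and $c_0h^{\beta(1-q)}\le1$. For each $u$, with probability at least $1-Cp^{-4}$, we have $\hat A_{g,h}(u)-\Sigma(u)=X+B+W$, where*
$$X\in Cg^{2\alpha}\mathcal K,\qquad|B|_\infty\le C\Big(h^\beta+g^{\min(\beta,1)}+g^\alpha\sqrt{\frac{\log p}N}\Big),$$
$$W\in C\,\mathcal W(N),\qquad|W|_\infty\le C\sqrt{\frac{\log p}N}.$$

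*Proof.* Condition on a design with $\hat N\ge cN$. Index the pairs by $e=(a,\nu)$ and put $w_e=\ell_{a\nu}(u)/\hat N$. By Lemma 4,
$$\sum|w_e|\le C,\qquad\max|w_e|\le C/N,\qquad\sum w_e^2\le C/N.$$
Write $D_e=\mu_e+Z_e$, where $\mu_e$ is the conditional mean, so that $|\mu_e|_\infty\le Lg^\alpha$. The pairs are disjoint. We may therefore take $Z_e=\Gamma_e\xi_e$, where $\Gamma_e=2^{-1/2}[\Gamma(U_i),-\Gamma(U_{i'})]$ and all coordinates of all the $\xi_e$ are independent. Put $\Sigma_e=\Gamma_e\Gamma_e^T=\{\Sigma(U_i)+\Sigma(U_{i'})\}/2$ and
$$X=\sum w_e\mu_e\mu_e^T,\qquad W=\sum w_e(Z_eZ_e^T-\Sigma_e),$$
$$B=\Big\{\sum w_e\Sigma_e-\Sigma(u)\Big\}+\sum w_e(\mu_eZ_e^T+Z_e\mu_e^T).$$

The claim on $X$ holds because $\mathcal K$ is convex and symmetric. By Lemma 4 and (c), the first term of $B$ has entries at most $C(h^\beta+g^{\min(\beta,1)})$. Each entry of the second is a linear form in independent sub-Gaussian variables, with variance at most $Cg^{2\alpha}/N$. A union bound gives the claim on $B$.

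For $W$ we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For $\xi$ as in (d), any square matrix $A$ and any $x>0$,
$$P\{|\xi^TA\xi-\mathrm{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x},$$
where $\|\cdot\|_F$ is the Frobenius norm. The variable $\langle T,W\rangle$ has this form, with $A$ block diagonal with blocks $w_e\Gamma_e^TT\Gamma_e$. The rows of $\Gamma_e$ have length at most one. Taking $T$ with a single unit entry and $x=6\log p$ gives the bound on $|W|_\infty$.

Let $Q=R^{-1}\sum_\nu\Sigma(v_\nu)$, where the $v_\nu$ are the midpoints of the parts of the window. Then $Q_{jj}\le1$, $\|Q\|\le\Lambda$ and $\Sigma(v_\nu)\preceq RQ$. By Lemma 4 and $c_0h^{\beta(1-q)}\le1$, for all $e$ and $S$,
$$\|(\Sigma_e)_{SS}\|\le C(1+\|Q_{SS}\|).$$
A test $T\in\mathcal T(S,r)$ has $\|T\|_F^2=|T|_0$ and $\|T\|\le d$. The corresponding $A$ thus satisfies
$$\|A\|_F\le C(1+\|Q_{SS}\|)\sqrt{|T|_0/N},\qquad\|A\|\le C(1+\|Q_{SS}\|)\,d/N.$$
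Take $x=8r|S|$. For $r\ge\log p$ there are at most $e^{rs}$ sets of size $s$. Hence (5) holds for $W/C$ and all tests, except with probability at most
$$\sum_{s\ge1}\sum_{r\ge\log p}2e^{rs}8^{rs}e^{-8rs}\le Cp^{-4}.\qquad\square$$

**Lemma 7.** *Let $Q$ be positive semidefinite, with $Q_{jj}\le4$ and $\|Q\|\le4\Lambda$. Then $[p]$ can be partitioned into $\lceil\Lambda\rceil$ classes so that $\|Q_{SS}\|\le32$ whenever $S$ lies in the union of two classes.*

*Proof.* Corollary 1.5 of Marcus et al. (2015) states the following. If $\sum v_jv_j^T=I$ and $\|v_j\|^2\le\delta$ for all $j$, then for every positive integer $k$ the vectors can be partitioned into $k$ classes, each with $\|\sum v_jv_j^T\|\le(k^{-1/2}+\delta^{1/2})^2$.

Let $v_j$ be the $j$th column of $\{Q/(4\Lambda)\}^{1/2}$. Then $\|v_j\|^2\le1/\Lambda$ and $\sum v_jv_j^T\preceq I$. Make the sum equal to $I$ by adding vectors of squared length at most $1/\Lambda$ along the eigenvectors of the deficit. With $k=\lceil\Lambda\rceil$, each class has norm at most $4/\Lambda$. Therefore $\|Q_{SS}\|=4\Lambda\|\sum_{j\in S}v_jv_j^T\|\le32$. □

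The next lemma is the main step. It says that a matrix which looks both like a bias from the mean and like sampling noise is small on every sparse set of positions.

**Lemma 8.** *Let $\delta,b,N>0$ satisfy*
$$db\le1,\qquad\Lambda\delta^2\log p\le dNb^4.\tag{8}$$
*Suppose that $H\in\delta\mathcal K$ and $H=B+W_1+\dots+W_4$, where $|B|_\infty\le b$ and each $W_i\in\mathcal W(N)$. Then $\|H_E\|\le Cdb$ for every $d$-sparse set $E$, with $C$ an absolute constant.*

*Proof.* For $t\ge8b$, let $E_t=\{(j,k)\in E:|H_{jk}|>t\}$ and $e_t(S)=|E_t\cap(S\times S)|$. The set $E_t$ is empty for $t\ge\delta$, so assume $t<\delta$. Let $Q$ be the sum of the four matrices attached to the $W_i$ by (5), and take its partition from Lemma 7.

*Step 1: sets within two classes.* Write $H/\delta$ as the expectation of $xy^T$ for a random pair of sign vectors. Draw $r=\lceil96(\delta/t)^2\log p\rceil$ independent copies. By Hoeffding's inequality,
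$$\Big|\frac\delta r\sum_{i=1}^rx^i(y^i)^T-H\Big|_\infty\le\frac t4$$
fails with probability at most $2p^2\exp\{-rt^2/(32\delta^2)\}\le2/p<1$. Fix a realization for which it holds.

Let $S$ lie in the union of two classes. Form $F$ in (4) from these vectors restricted to $S$, with $z=\lfloor rt/(2\delta)\rfloor$. On $S\times S$, $|H_{jk}|>t$ implies $F_{jk}\ne0$, and $F_{jk}\neq0$ implies $F_{jk}H_{jk}\ge t/4$.

Put $T=T(F)$. Since $F_E$ is $d$-sparse, the maximality of $T$ gives $|T|_0\ge e_t(S)$. By (5) and Lemma 7,
$$\frac t4|T|_0\le\langle T,H\rangle\le b|T|_0+132\Big\{\sqrt{\frac{|T|_0\,r|S|}N}+\frac{d\,r|S|}N\Big\}.$$
As $b\le t/8$, this forces $|T|_0\le Cr|S|(1+dt)/(Nt^2)$. Now $r\le97(\delta/t)^2\log p$ and $1+dt\le2t/b$. With (8) we obtain
$$e_t(S)\le C\,\frac d\Lambda\Big(\frac bt\Big)^3|S|.$$

*Step 2: all sets.* Let $S_a$ be the intersection of an arbitrary $S$ with class $a$. Since $\sum_{a,a'}|S_a\cup S_{a'}|\le2\lceil\Lambda\rceil|S|$,
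$$e_t(S)\le\sum_{a,a'}e_t(S_a\cup S_{a'})\le Cd(b/t)^3|S|.\tag{9}$$

*Step 3: the norm.* Let $v$ be a unit vector with nonnegative entries. Sparsity gives $\sum_{E_t}\max(v_j^2,v_k^2)\le2d$. By (9),
$$\sum_{E_t}\min(v_j^2,v_k^2)=\int_0^\infty e_t(\{j:v_j^2>y\})\,dy\le Cd(b/t)^3 .$$
The Cauchy–Schwarz inequality yields $\sum_{E_t}v_jv_k\le Cd(b/t)^{3/2}$.

Let $1_{E_t}$ be the indicator matrix of $E_t$. It is nonnegative, so
$$\|1_{E_t}\|\le\|1_{E_t}+1_{E_t}^T\|=2\max_v\sum_{E_t}v_jv_k\le Cd(b/t)^{3/2}.$$
The absolute entries of $H_E$ are dominated by those of $8b\,1_E+\sum_{i\ge3}2^{i+1}b\,1_{E_{2^ib}}$. Hence
$$\|H_E\|\le8db+Cdb\sum_{i\ge3}2^{-i/2}\le Cdb.\qquad\square$$

**Remark 3.** The sampling in Step 1 is Maurey's empirical method (Pisier, 1981). The link between factorization norms and short descriptions is familiar in communication complexity (Linial and Shraibman, 2009). Step 3 proves a version of a known bound on the spectral radius of a graph in terms of its degree and density; see Hayes (2006). Without the paving in Lemma 7, this argument would need $\Lambda^2$ in place of $\Lambda$ in (8).

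**Proof of Theorem 1.** Take $c$ small, so that $\theta\le\psi_n$ is small and $d\theta\le3\psi_n\le1$.

*The scales.* The definition of $\eta$ gives $N_l=n^2\theta^{\rho-2}2^{(2+4\eta)l}$, which increases with $l$. Since $\theta\ge\theta_1$, we have $n^2\theta^\rho\ge\Lambda\log p/d$. Hence, for every scale,
$$db_l\le1,\qquad dN_lb_l^4=dn^2\theta^{\rho}\delta_l^2\ge\Lambda\delta_l^2\log p,\qquad N_l\ge\frac{\log p}{d\theta^2}\ge\frac{\log p}\theta.\tag{10}$$
Also $g_l<g_*\le1/n$ and $c_0h_l^{\beta(1-q)}\le\psi_n\le1$. So Lemma 6 applies to $(g_l,h_l)$. It applies to $(g_*,h_*)$ too, for which $N=\log p/\theta^2$.

*The truth is feasible.* We check that each term in the bound on $|B|_\infty$ at scale $l$ is at most $b_l$.

- By definition, $h_l^\beta=b_l$.
- If $\beta\le1$, then $g_l^\beta\le h_l^\beta=b_l$. If $\beta>1$, then $2^{4\eta l}\le N_l\le n$ gives $b_l\ge\theta n^{-1/4}\ge1/n\ge g_l$.
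- By (10) and $b_l\le\delta_l$, we have $g_l^{2\alpha}\log p/N_l\le db_l^4/\delta_l\le b_l^2$.

For $(g_*,h_*)$ we have $g_*\le\min(h_*,\theta)$, so Lemma 6 gives $|B|_\infty+|W|_\infty\le C\theta$.

There are at most $Rn$ nodes and at most $n$ scales. For large $\kappa$, the matrix $\Sigma(u)$ therefore satisfies (6) at every node with probability at least $1-Cp^{-2}$. We work on this event.

*The error at a node.* Put $\Delta=\tilde\Sigma(u)-\Sigma(u)$, so that $\sum_k|\Delta_{jk}|^q\le2c_0$. The set $E=\{(j,k):|\Delta_{jk}|>\theta\}$ is symmetric and $d$-sparse. By (7), $\|\Delta-\Delta_E\|\le2\psi_n$.

Subtracting the relations (6) for the two solutions gives
$$\Delta=X_*+B_*=X_l+B_l+\kappa(W_l+W_l')\quad\text{for every scale }l.\tag{11}$$
Here $X_*\in2\kappa\delta_*\mathcal K$, $|B_*|_\infty\le2\kappa\theta$, $X_l\in2\kappa\delta_l\mathcal K$, $|B_l|_\infty\le2\kappa b_l$ and $W_l,W_l'\in\mathcal W(N_l)$.

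If there is no scale, then $\delta_*\le\theta$ and $\|\Delta_E\|\le4\kappa d\theta$. Otherwise let $J$ be the largest scale, so that $\delta_*\le2\delta_J$. Put $H_l=X_{l+1}-X_l$ for $l<J$, and $H_J=X_*-X_J$. Then $H_l\in6\kappa\delta_l\mathcal K$ and
$$\Delta=B_*+X_0+\sum_{l=0}^JH_l .$$
By (11), the same matrices can be written as
$$H_l=B_l-B_{l+1}+\kappa(W_l+W_l'-W_{l+1}-W_{l+1}')\quad(l<J),$$
$$H_J=B_J-B_*+\kappa(W_J+W_J').$$
Recall that $\mathcal W(N_{l+1})\subset\mathcal W(N_l)$. By (10), Lemma 8 applies to $H_l/(6\kappa)$, with parameters $(\delta_l,b_l,N_l)$ for $l<J$ and $(\delta_J,\theta,N_J)$ for $l=J$. Since $|B_*+X_0|_\infty\le4\kappa\theta$,
$$\|\Delta_E\|\le Cd\theta+Cd\sum_{l<J}2^{-\eta l}\theta\le C\psi_n .$$

*All values of $u$.* We have shown that $\|\tilde\Sigma-\Sigma\|\le C\psi_n$ at every node. Lemma 4 gives
$$\sup_u\|\mathcal I_{h_*}\tilde\Sigma(u)-\Sigma(u)\|\le C\psi_n+Cc_0h_*^{\beta(1-q)}\le C\psi_n .$$
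By Weyl's inequality, clipping the eigenvalues at most doubles the error. Outside our event the loss is at most $\Lambda$, and $\Lambda p^{-2}\le\psi_n$. This gives the bound in expectation. □

For the lower bound, fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$, supported on $[-1/2,1/2]$, with $\phi(0)=1$. Put $\phi_h(u)=\phi\{(u-1/2)/h\}$. From now on the design is uniform.

We hide a variance in a random mean by matching moments, an idea used by Wang et al. (2008) and Shen et al. (2020). Let $K=\lceil1/\epsilon\rceil$. Let $\zeta_l$, $l\in\mathbb Z$, be i.i.d. bounded variables whose first $K$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides such a law. For $u=(l+x)g$ with $0\le x\le1$, define
$$\zeta(u)=\zeta_l\cos(\pi x/2)+\zeta_{l+1}\sin(\pi x/2).$$
This function is bounded by $C$ and is Lipschitz with constant $C/g$. For every $u$, the first $K$ moments of $\zeta(u)$ are those of $N(0,1)$.

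**Lemma 9.** *Let $\tau^2\le1/2$, $h\le1$ and $\tau_i=\tau\phi_h(U_i)$. Let $X_i=\tau_i\zeta(U_i)+(1-\tau_i^2)^{1/2}Z_i$, where the $Z_i$ are independent standard normal variables. If $ng$ is below a sufficiently small constant, the Kullback–Leibler divergence of the law of $(X_i,U_i)_{i\le n}$ from that of $(Z_i,U_i)_{i\le n}$ is at most*
$$C(n^2gh\,\tau^4+nh\,\tau^{2K+2}).$$

*Proof.* Only design points with $|U_i-1/2|\le h/2$ contribute. Order them, and split them into clusters at every spacing of at least $2g$. Different clusters involve different $\zeta_l$. Given the design, the divergence is thus a sum over clusters, and each summand is at most the corresponding $\chi^2$ divergence.

Let $\Psi_j$ be the orthonormal Hermite polynomials for $N(0,1)$. They satisfy $E\{\Psi_j(X_i)\mid\zeta,U_i\}=\tau_i^j\Psi_j(\zeta(U_i))$. Cramér's inequality states that $|\Psi_j(x)|\le1.09e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). So $|\Psi_j(\zeta(u))|\le C_2$ for all $j$ and $u$.

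Consider a cluster of $k$ points, labelled $1,\dots,k$. Its likelihood ratio is bounded, and Parseval's identity gives
$$\chi^2=\sum_{(j_1,\dots,j_k)\ne0}\ \prod_i\tau_i^{2j_i}\,\Big\{E_\zeta\prod_i\Psi_{j_i}(\zeta(U_i))\Big\}^2 .$$
For $k=1$ the terms with $j_1\le K$ vanish, so $\chi^2\le2C_2^2\tau^{2K+2}$. For any $k$ the terms of total degree one vanish. A term of total degree $j\ge2$ has $\tau^{2j}\le4\tau^42^{-j}$. Summing gives $\chi^2\le4\tau^4(2C_2^2)^k$.

The expected number of singletons is at most $nh$. In a cluster of size $k\ge2$, all points lie within $2(k-1)g$ to the right of the first. The expected number of such clusters is at most
$$nh\binom{n-1}{k-1}\{2(k-1)g\}^{k-1}\le nh(2eng)^{k-1}.$$
If $4eC_2^2ng\le1/2$, the sum over $k\ge2$ contributes at most $Cn^2gh\tau^4$. □

**Proof of Theorem 2.** Put $h=\theta^{1/\beta}$ and $t=c_1\theta$, where $c_1\le1$ is a small constant. For $c_1$ small, $t\phi_h$ and $t\phi_h^2$ satisfy the bounds in (c). Note that
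$$c_0\theta^{-q}\le1/\theta\le p^{\beta/(2\beta+1)}\le\sqrt p.\tag{12}$$

*Case 1: $\theta=\theta_0$.* We localize a prior of the type used by Cai and Zhou (2012). Let $p'=\lfloor p/2\rfloor$ and $s=\lfloor c_0\theta^{-q}/4\rfloor\ge1$. Draw $(S_1,\dots,S_{p'})$ uniformly among the lists of $s$-subsets of $[p']$ that use no element more than $2s$ times. Draw independent uniform signs $\omega_j$, and let $A$ have rows $\omega_j1_{S_j}^T$. Take Gaussian data with mean zero and
$$\Sigma(u)=\frac12I+t\phi_h(u)\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
adding a zero coordinate if $p$ is odd. The second term has norm at most $2st\le1/4$. Each row satisfies $\sum_k|\sigma_{jk}|^q\le1+2st^q\le c_0$. So these models belong to $\mathcal P$.

Fix $j$ and condition on the other rows of $A$. Fewer than $p'/2$ elements have been used $2s$ times, and $S_j$ is a uniform $s$-subset of the rest. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ is $I/4$ plus the contribution of row $j$ of $A$. Both matrices are positive semidefinite, and $\Sigma''$ does not depend on $(\omega_j,S_j)$.

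The data can be generated by adding independent $N(0,\Sigma''(U_i))$ noise to data with covariance $\Sigma'$. This cannot increase total variation distance. Let $P_\pm$ be the laws of the data with covariance $\Sigma'$ and $\omega_j=\pm1$, averaged over $S_j$. Let $P_0$ be the law with covariance $I/4$.

For symmetric $\Delta,\Delta'$ of norm less than one, the likelihood ratios of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ have inner product $\det(I-\Delta\Delta')^{-1/2}$ under $N(0,I)$. Let $S,S'$ be independent copies of $S_j$. After rescaling the covariances by four, $\Delta\Delta'$ has the eigenvalue $16t^2\phi_h(u)^2|S\cap S'|\le1/2$ twice, and its other eigenvalues vanish. Thus
$$1+\chi^2(P_\pm,P_0)=E\Big[\int_0^1\frac{du}{1-16t^2\phi_h(u)^2|S\cap S'|}\Big]^n\le E\exp(32nht^2|S\cap S'|).$$
Here $nht^2=c_1^2\log p$. A hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). The right side is therefore at most $\exp(2s^2p^{32c_1^2}/p')$. By (12), this tends to one if $32c_1^2<1/(2\beta+1)$.

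For large $n$, the total variation distance between $P_+$ and $P_-$ is thus at most $1/2$. Every guess of $\omega_j$ is then wrong with probability at least $1/4$.

Guess $\omega_j$ by the sign of the $j$th row sum of the block of $\check\Sigma(1/2)$ that corresponds to $A$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Each wrong guess means an error of at least $st$ in a row sum. Applying the error block to the unit vector with equal entries gives, on that event,
$$\|\check\Sigma(1/2)-\Sigma(1/2)\|\ge st/\sqrt8\ge c\psi_n .$$

*Case 2: $\theta=\theta_1>\theta_0$.* Let $g=c_2\theta^{1/(2\alpha)}$. Then
$$n^2gh\,\theta^2=c_2\Lambda\theta^q\log p/c_0.\tag{13}$$
Since $nh\theta^2\ge\log p$, we have $ng\le c_2$. Fix $c_2\le1$ small enough for Lemma 9. In particular, $g\le1/n\le h$. Put
$$k=\lceil\Lambda/4\rceil\le\min(\Lambda,c_0/2),\qquad s=\lfloor c_0\theta^{-q}/(2k)\rfloor\ge1,\qquad b=\lfloor p/(ks)\rfloor .$$
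By (12), $b\ge\lfloor\sqrt p\rfloor$.

We pack sparse directions, as in lower bounds for spiked covariance matrices (Cai et al., 2015). Consider the $b^s$ vectors in $\{0,1\}^{sb}$ with a single one in each of $s$ groups of size $b$. Each has inner product above $s/2$ with at most $2^sb^{s/2}$ of them. A greedy choice gives a family $\mathcal V$ with pairwise inner products at most $s/2$ and, for large $n$,
$$\log|\mathcal V|\ge(s/2)\log(b/4)\ge(s/5)\log p .$$

Given $v\in\mathcal V$, $\zeta$ and $U=u$, draw a vector in $\mathbb R^{sb}$ from
$$N\big(\sqrt t\,\phi_h(u)\zeta(u)v,\ I-t\phi_h(u)^2vv^T\big).\tag{14}$$
This is well defined, because $\tau^2:=ts\le\psi_n\le n^{-\epsilon}$. Form $Y$ by repeating each coordinate $k$ times and padding with zeros.

The covariance of $Y$ has diagonal at most one and norm at most $k\le\Lambda$. Its rows have $\ell_q$ size at most $k(1+st^q)\le c_0$. Each coordinate of the mean is bounded by $C\sqrt t$ and is Lipschitz with constant $C\sqrt t/g$. Its $\alpha$-Hölder constant is therefore at most $C\sqrt t\,g^{-\alpha}=C\sqrt{c_1}\,c_2^{-\alpha}$, which is at most $L$ for small $c_1$. So every realization of $\zeta$ gives a model in $\mathcal P$.

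Let $P_v$ be the law of the sample from (14), averaged over $\zeta$. Let $P_0$ be the law with standard normal responses. The components orthogonal to $v$ are independent of the rest and have the same law under both. The component along $v/\sqrt s$ is the variable $X_i$ of Lemma 9. By that lemma, (13) and $s\le2c_0\theta^{-q}/\Lambda$,
$$\mathrm{KL}(P_v,P_0)\le C(c_1^2s\log p+n^{1-\epsilon K})\le C(c_1^2s\log p+1).$$

By Fano's inequality, any guess of a uniformly drawn $v$ is wrong with probability at least
$$1-\frac{\max_v\mathrm{KL}(P_v,P_0)+\log2}{\log|\mathcal V|}.$$
This is at least $1/2$ for small $c_1$ and large $n$.

The covariance $\Sigma_v$ of $Y$ does not depend on $\zeta$. For $v\ne v'$ in $\mathcal V$,
$$\|\Sigma_v(1/2)-\Sigma_{v'}(1/2)\|=kt\|vv^T-v'v'^T\|\ge kt\,\frac{s^2-(v^Tv')^2}{s}\ge\frac34kts\ge c\psi_n .$$
Guessing $v$ by the matrix nearest to $\check\Sigma(1/2)$ shows that the error is at least half this separation with probability at least $1/2$.

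In both cases the bound holds on average over models in $\mathcal P$, and hence for one of them. The last assertion follows from this bound and Theorem 1. □

**Proof of Theorem 3.** The tuning gives
$$g\le1/n,\qquad g^{2\alpha}\le\bar\theta,\qquad g\le\min(h,\bar\theta),\qquad N=\log p/\bar\theta^2.$$
Fix a node $u$. By Lemma 5 we may condition on a design with $\hat N\ge cN$. The $G_a$ are then independent, and their entries have variance at most $C$. By Lemma 4, (b) and (c),
$$|EG_a-\Sigma(u)|_\infty\le C(h^\beta+g^{\min(\beta,1)}+g^{2\alpha})\le C\bar\theta .$$

Each block has at least $c\bar\theta^{-2}$ terms. By Chebyshev's inequality, a given entry of a block average is within $C\bar\theta$ of $\sigma_{jk}(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $p^{-6}$. A union bound over entries and nodes, followed by Lemma 4, gives
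$$\sup_u|\mathcal I_h\check A(u)-\Sigma(u)|_\infty\le C\bar\theta\le\lambda/2$$
with probability at least $1-Cp^{-2}$, provided $\kappa$ is large.

On this event, entries with $|\sigma_{jk}(u)|\le\lambda/2$ are estimated by zero, and all other entries have error at most $3\lambda/2$. This proves the claims on zeros and signs. It also bounds each error by
$$3\min\{|\sigma_{jk}(u)|,\lambda\}\le3|\sigma_{jk}(u)|^q\lambda^{1-q}.$$
Summing over a row completes the proof. □
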